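# Price of Correlations Without Cross-Monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The price of correlations (POC) measures what a planner can lose by treating correlated random variables as independent. Agrawal, Ding, Saberi, and Ye (2012) proved that POC ≤ 2β for monotone costs with a cross-monotonic, β-budget balanced cost-sharing scheme. We replace cross-monotonicity by a weaker condition. The resulting theorem contains both their 2β bound and the e/(e−1) bound for monotone submodular costs. For monotone costs whose shares are partly covered by marginal costs, it gives an explicit three-parameter bound. For two-stage metric uncapacitated facility location, it lowers the bound on POC from 6 to 3, which matches the known lower bound. For two-stage rooted Steiner tree in undirected graphs, we show that the worst-case POC lies between 4e/(2e−1) ≈ 2.45 and e ≈ 2.72. For two-stage undirected Steiner forest, we lower the bound from 4 to 4/(1+e⁻²) ≈ 3.52.

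*Subject classifications:* stochastic optimization; cost sharing; correlation gap; facility location; network design.

## 1. Introduction

A firm that must place warehouses before demand is realized can usually forecast each customer separately. It rarely knows how the customers' demands move together. The usual response is to plan as though they were independent. The firm then needs to know how much worse this plan can be than one that guards against every dependence consistent with the forecasts.

Formally, a decision $x\in X$ incurs a cost $h(x,\xi)\ge 0$, where $\xi$ is a random vector in $\Omega=\Omega_1\times\dots\times\Omega_n$.¹ Only the marginal distribution $p_i$ of each $\xi_i$ is known. Let $\mathcal P$ be the set of joint distributions with these marginals, and let $\hat p\in\mathcal P$ be their product. The distributionally robust problem is to minimize
$$g(x)=\sup_{p\in\mathcal P}\mathbb E_p[h(x,\xi)].$$
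The independent problem is to minimize $\mathbb E_{\hat p}[h(x,\xi)]$.

### 1.1. Price of Correlations

**Definition 1** (Agrawal et al. 2012). Let $x_I$ and $x_R$ be optimal for the independent problem and the robust problem, respectively. Then $\mathrm{POC}=g(x_I)/g(x_R)$, with $0/0$ read as 1.

The main theorem of Agrawal et al. (2012) states that $\mathrm{POC}\le 2\beta$ if every $h(x,\cdot)$ is monotone and has a cross-monotonic, β-budget balanced cost-sharing scheme. The schemes of Pál and Tardos (2003) and Könemann et al. (2005) then give upper bounds of 6 for metric facility location and 4 for Steiner tree and forest. Agrawal et al. also gave lower bounds of 3 for facility location and 2 for Steiner tree. Better cross-monotonic schemes cannot close these gaps. The value β = 3 is optimal for facility location (Immorlica et al. 2008), and β = 2 is optimal for Steiner tree (Könemann et al. 2008).

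The closest other work concerns algorithms that solve a sampled instance and then augment the solution. These are analyzed with *strict* cost shares (Gupta et al. 2004, 2007; Fleischer et al. 2006). For rooted Steiner tree, one charges each terminal the distance to its nearest sampled neighbor (see also Garg et al. 2008, Shmoys and Talwar 2008). That argument is not phrased in terms of POC, but it yields POC ≤ 3, which we regard as the previous best bound.

Facility location has also been studied in random-order and sample-based online models (Kaplan et al. 2022, Gupta et al. 2023, Hebbar et al. 2026, Peng and Tang 2026). In particular, Kaplan et al. obtain competitive ratio 3 in random order when every point can host a facility at the same cost. These papers bound a different ratio. We know of no earlier bound below 6 on POC for arbitrary opening costs.

### 1.2. Our Results

- *Upper bounds without cross-monotonicity.* Theorem 1 bounds POC using *two-part schemes*, which consist of a fixed charge and individual shares. The 2β bound is a special case of its first part. Its second part applies to monotone costs and gives a bound $R(\alpha,\gamma,\delta)$, of which $e/(e-1)$ is a special case.

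- *Lower bounds.* The constant 2β cannot be lowered under its original hypotheses, so an improvement has to change them. The constant $R(\alpha,\gamma,\delta)$ is also best possible whenever $\gamma+\delta\ge1$.

- *Applications.* We determine the worst-case POC of facility location and narrow it for two undirected network design problems.

| Two-stage problem | Previous range | This paper |
|---|---|---|
| Metric uncapacitated facility location | [3, 6] | exactly 3 |
| Rooted Steiner tree | [2, 4], with 3 implicit | $[4e/(2e-1),\ e]$ |
| Steiner forest | [2, 4] | $[4e/(2e-1),\ 4/(1+e^{-2})]$ |

Section 2 states and proves the general upper bounds. Section 3 gives the matching examples, and §4 treats the applications.

## 2. Upper Bounds on POC

We write $(\theta_i,\xi_{-i})$ for the vector $\xi$ with its $i$th coordinate replaced by $\theta_i$. Whenever monotonicity is mentioned, each $\Omega_i$ is totally ordered, "monotone" means nondecreasing, and $\theta\vee\xi$ is the coordinatewise maximum. We first recall the hypothesis that we will weaken.

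**Definition 2.** A *β-cost-sharing scheme* for $f:\Omega\to\mathbb R_+$ consists of functions $\psi_i:\Omega\to\mathbb R_+$ such that $f/\beta\le\sum_i\psi_i\le f$ and each $\psi_i(\xi_i,\xi_{-i})$ is nonincreasing in $\xi_{-i}$.

Our condition compares an arbitrary scenario $\theta$ with a reference scenario $\xi$. Each agent is priced as if it alone had departed from the reference.

**Definition 3.** A *two-part scheme* for $f:\Omega\to\mathbb R_+$ consists of a fixed charge $\phi:\Omega\to\mathbb R_+$ and shares $\chi_i:\Omega\to\mathbb R_+$ such that
$$f(\theta)\le\phi(\xi)+\sum_{i=1}^n\chi_i(\theta_i,\xi_{-i})\qquad\text{for all }\theta,\xi\in\Omega.\tag{1}$$

For binary variables we identify vectors with sets and take $\chi_i(T)=0$ for $i\notin T$. Then (1) reads
$$f(A)\le\phi(S)+\sum_{i\in A}\chi_i(S\cup i)\qquad\text{for all }A,S.\tag{2}$$

When each $\Omega_i$ has a least element, denoted 0, the *marginal cost* of agent $i$ is $\Delta_if(\xi)=f(\xi)-f(0,\xi_{-i})$. For $\alpha\ge1$, $\gamma\ge0$, and $\delta>0$, define
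$$R(\alpha,\gamma,\delta)=\frac{\delta}{\int_0^1t^{\gamma/\delta}\,e^{-\alpha(1-t)/\delta}\,dt}.$$

**Theorem 1.** *Suppose that for every feasible $x$, the function $f=h(x,\cdot)$ is nonnegative, has finite expectation under $\hat p$, and has a two-part scheme $(\phi,\chi)$. The scheme may depend on $x$, but the constants below may not.*

*(a) If $\phi+\sum_i\chi_i\le\rho f$ on $\Omega$, where $\rho\ge1$, then $\mathrm{POC}\le\rho$.*

*(b) Suppose that each $\Omega_i$ has a least element, that $f$ is monotone, and that*
$$\phi\le\alpha f,\qquad \sum_i\chi_i\le\gamma f+\delta\sum_i\Delta_if\qquad\text{on }\Omega,\tag{3}$$
*where $\alpha\ge1$, $\gamma\ge0$, and $\delta>0$. Then $\mathrm{POC}\le R(\alpha,\gamma,\delta)$.*

We will use the following three values:
$$R(1,0,1)=\frac e{e-1},\qquad R(1,1,1)=e,\qquad R(2,1,1)=\frac4{1+e^{-2}}.$$

**Corollary 1.** *Theorem 1 implies both general upper bounds of Agrawal et al. (2012): 2β for monotone costs with a β-cost-sharing scheme, and $e/(e-1)$ for monotone submodular costs on domains $\Omega_i\subseteq\mathbb R$.*

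**Corollary 2.** *For the two-stage problems defined in §4, POC is at most 3 for metric uncapacitated facility location, at most $e$ for rooted Steiner tree, and at most $4/(1+e^{-2})$ for Steiner forest.*

Part (a) abstracts the resampling argument used with strict cost shares (Gupta et al. 2004), and (1) resembles the smoothness inequality of Roughgarden (2015). Unlike the usual strictness analysis, part (a) bounds the fixed charge and the shares jointly, which matters for facility location. Part (b) extends the differential inequality that Calinescu et al. (2007) used for submodular functions.

### 2.1. Reduction to the Correlation Gap

The *correlation gap* of $f$ is $\kappa(f)=\sup_{p\in\mathcal P}\mathbb E_p[f]/\mathbb E_{\hat p}[f]$. As Agrawal et al. (2012) observed, if $\kappa(h(x,\cdot))\le\bar\kappa$ for all $x$, then
$$g(x_I)\le\bar\kappa\,\mathbb E_{\hat p}[h(x_I,\xi)]\le\bar\kappa\,\mathbb E_{\hat p}[h(x_R,\xi)]\le\bar\kappa\,g(x_R).$$
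It therefore suffices to bound $\kappa(f)$ for a single function $f$. In the next two subsections, fix $p\in\mathcal P$, let $\theta\sim p$ and $\xi\sim\hat p$ be independent, and put $W=\mathbb E[f(\theta)]$.

### 2.2. Proof of Theorem 1(a)

For each $i$, the vector $(\theta_i,\xi_{-i})$ has distribution $\hat p$. Taking expectations in (1) gives
$$W\le\mathbb E\Big[\phi(\xi)+\sum_i\chi_i(\xi)\Big]\le\rho\,\mathbb E[f(\xi)].\qquad\square$$

### 2.3. Proof of Theorem 1(b)

For $t\in[0,1]$, obtain $\xi^t$ from $\xi$ by keeping each coordinate with probability $t$ and setting it to 0 otherwise, using independent coins. Let $G(t)=\mathbb E[f(\xi^t)]$.

If coordinate $i$ is kept with its own probability $t_i$, the expectation is multilinear in $(t_1,\dots,t_n)$. Its coefficients are finite by monotonicity. Hence $G$ is a polynomial, and
$$G'(t)=\sum_i\mathbb E[\Delta_if(\xi_i,\xi^t_{-i})].$$
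Because $\Delta_if$ vanishes when coordinate $i$ is 0, this gives
$$\mathbb E\Big[\sum_i\Delta_if(\xi^t)\Big]=t\,G'(t).\tag{4}$$

The shares are nonnegative, and coordinate $i$ is kept with probability $t$. Therefore
$$\mathbb E[\chi_i(\xi^t)]\ge t\,\mathbb E[\chi_i(\xi_i,\xi^t_{-i})]=t\,\mathbb E[\chi_i(\theta_i,\xi^t_{-i})].$$
Apply (1) with $\xi^t$ as the reference scenario, and then use (3) and (4). For $0<t\le1$,
$$W\le\alpha G(t)+\frac1t\,\mathbb E\Big[\sum_i\chi_i(\xi^t)\Big]\le\Big(\alpha+\frac\gamma t\Big)G(t)+\delta G'(t).$$

Let $\mu(t)=t^{\gamma/\delta}e^{-\alpha(1-t)/\delta}$. Then $\mu(1)=1$, and
$$\delta\,(\mu G)'=\mu\cdot\Big[\Big(\alpha+\frac\gamma t\Big)G+\delta G'\Big].\tag{5}$$
Thus $\delta(\mu G)'\ge W\mu$ on $(0,1]$. Integrating and using $\mu G\ge0$, we get $\delta G(1)\ge W\int_0^1\mu(t)\,dt$. That is, $W\le R(\alpha,\gamma,\delta)\,\mathbb E[f(\xi)]$. □

### 2.4. Proof of Corollary 1

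Let $f$ be monotone with a β-cost-sharing scheme $\psi$. Then
$$f(\theta)\le f(\theta\vee\xi)\le\beta\sum_i\psi_i(\theta\vee\xi)\le\beta\sum_i\psi_i(\theta_i\vee\xi_i,\xi_{-i})\le\beta\sum_i\big[\psi_i(\xi)+\psi_i(\theta_i,\xi_{-i})\big].$$
The last step holds because $\theta_i\vee\xi_i$ equals either $\theta_i$ or $\xi_i$. So $\phi=\beta\sum_i\psi_i$ and $\chi_i=\beta\psi_i$ form a two-part scheme, and part (a) applies with $\rho=2\beta$.

Now let $f$ be monotone and submodular. If some $\Omega_i\subseteq\mathbb R$ has no least element, adjoin one of probability zero and extend $f$ by monotone limits. This preserves both properties. Then
$$f(\theta)\le f(\theta\vee\xi)\le f(\xi)+\sum_i\big[f(\theta_i\vee\xi_i,\xi_{-i})-f(\xi)\big]\le f(\xi)+\sum_i\Delta_if(\theta_i,\xi_{-i}).$$
So part (b) applies with $\phi=f$, $\chi_i=\Delta_if$, and $(\alpha,\gamma,\delta)=(1,0,1)$. □

**Remark 1.** Two-part schemes can have constant $\rho$ when no constant β is possible. For vertex cover, with edges as agents, β is unbounded (Immorlica et al. 2008). The following scheme, in the spirit of Gupta et al. (2004), has $\rho=3$ in the unweighted case. Let $M(T)$ be the greedy matching of $T$ in a fixed edge order. Put $\phi(T)=2|M(T)|$, and give share 1 to each edge of $M(T)$ and 0 to the others. An edge $i\notin M(S\cup i)$ is covered by the endpoints of $M(S)$, so (2) holds.

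## 3. Lower Bounds

Both examples in this section have binary variables. The ground set is partitioned into blocks $A_1,\dots,A_K$ of size $m$, and every marginal is $1/K$. A uniformly random block has these marginals.

As in Agrawal et al. (2012), a lower bound on $\kappa(f)$ gives one on POC. Offer two decisions, one with cost $f$ and one with the constant cost $(1+\epsilon)\mathbb E_{\hat p}[f]$. Then $\mathrm{POC}\ge\kappa(f)/(1+\epsilon)$. Constant functions satisfy the hypotheses in both lemmas, so it is enough to construct $f$.

**Lemma 1.** *For every $\beta\ge1$, there are instances with monotone costs and β-cost-sharing schemes whose POC is arbitrarily close to 2β.*

*Proof.* Let $m\ge2$ and $K=m^3$. Put $M(T)=\max_k|T\cap A_k|$ and $N(T)=|T|-M(T)$. Both functions are monotone. Hence the shares $\psi_i(T)=1/(m+N(T))$ for $i\in T$, and 0 otherwise, are cross-monotonic. Their sum
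$$F(T)=1-\frac{m-M(T)}{m+N(T)}$$
is monotone and satisfies $M/m\le F\le1$.

The function $f=F+(\beta-1)M/m$ is therefore monotone, and $F\le f\le\beta F$. So $\psi$ is a β-cost-sharing scheme for $f$. Also, $f(A_k)=\beta$ for every $k$.

For $S\sim\hat p$ we have $\mathbb E|S|=m$ and
$$\Pr[M(S)\ge2]\le K\binom m2K^{-2}\le\frac1{2m}.\tag{6}$$
If $M(S)\le1$, then $f(S)\le|S|/(m-1+|S|)+(\beta-1)/m$. By Jensen's inequality,
$$\mathbb E[f(S)]\le\frac m{2m-1}+\frac{\beta-1}m+\frac\beta{2m}.$$
The right side tends to $1/2$ as $m\to\infty$. □

**Lemma 2.** *Let $\alpha\ge1$, $\gamma\ge0$, $\delta>0$, and $\gamma+\delta\ge1$. There are instances satisfying the hypotheses of Theorem 1(b) whose POC is arbitrarily close to $R(\alpha,\gamma,\delta)$.*

*Proof.* Fix an integer $m\ge\max\{2,\alpha/\delta\}$. Define $\lambda_0=0$ and, for $s\ge1$,
$$\lambda_s=\frac s{\gamma+\delta s}\Big[\frac1m+\Big(\delta-\frac\alpha m\Big)\lambda_{s-1}\Big].$$
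Equivalently,
$$\frac sm\,(1-\alpha\lambda_{s-1})=\gamma\lambda_s+\delta s\,(\lambda_s-\lambda_{s-1}).\tag{7}$$
The defining expression is nondecreasing in $s$ and in $\lambda_{s-1}$. By induction, the sequence is nondecreasing, $\lambda_s\le1/\alpha$, and $\lambda_s\le s/m$. The last bound uses $1+\delta(s-1)\le\gamma+\delta s$.

Let $f(T)=1$ if $T$ contains a block, and let $f(T)=\lambda_{|T|}$ otherwise. Then $f$ is monotone and $f(T)\le\min\{1,|T|/m\}$. Put
$$\phi=\alpha f,\qquad\chi_i(T)=\frac{(1-\alpha f(T\setminus i))^+}{m}\quad(i\in T).$$

To verify (2), let $z=\min\{1,\alpha f(S)\}$. By monotonicity, the right side of (2) is at least
$$z+(1-z)|A|/m\ge\min\{1,|A|/m\}\ge f(A).$$
If $T$ contains no block, (3) holds at $T$ by (7). If $T$ contains a block, then $\chi_i(T)\le(1-f(T\setminus i))/m\le\delta\Delta_if(T)$ for each $i\in T$, so (3) holds again.

It remains to bound $\mathbb E_{\hat p}[f]$. Let $S^t$ contain each element independently with probability $t/K$, and put $G(t)=\mathbb E[\lambda_{|S^t|}]$. Take expectations in (7) with $s=|S^t|$, reading both sides as 0 when $s=0$. By (4), the right side becomes $\gamma G(t)+\delta tG'(t)$. For any fixed element $i$, the left side becomes
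$$t\big(1-\alpha\,\mathbb E[\lambda_{|S^t\setminus i|}]\big)\le t\big(1-\alpha G(t)+\alpha/K\big).$$
Thus $(\alpha+\gamma/t)G+\delta G'\le1+\alpha/K$. Since $G(0)=0$, integrating (5) gives $G(1)\le(1+\alpha/K)/R(\alpha,\gamma,\delta)$.

The set $S^1$ contains a block with probability at most $K^{1-m}$, so $\mathbb E_{\hat p}[f]\le G(1)+K^{1-m}$. A random block costs 1. Letting $K\to\infty$ completes the proof. □

## 4. Applications

In each problem below, resources can be bought at first-stage prices $w^I$, or at higher second-stage prices $w^{II}$ after demand is revealed. Thus $h(x,\xi)=w^I\cdot x+f(\xi)$, where $f$ is the optimal cost of a deterministic instance in which the resources of $x$ are free.

Adding the same nonnegative constant to $f$ and $\phi$ preserves (1) and the hypotheses of both parts of Theorem 1. It therefore suffices to construct a scheme for the deterministic cost $f$, with arbitrary nonnegative prices.

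### 4.1. Stochastic Uncapacitated Facility Location

Finitely many clients and facilities lie in a metric space with distance $d$. Facility $j$ has opening cost $c_j\ge0$. Client $i$ has a random demand $\xi_i\ge0$ with finite mean. The cost is
$$f(\xi)=\min_O\Big\{\sum_{j\in O}c_j+\sum_{i:\,\xi_i>0}\xi_i\,d(i,O)\Big\}.$$
Agrawal et al. (2012) consider the case $\xi_i\in\{0,1\}$.

**Proposition 1.** *For two-stage metric uncapacitated facility location, $\mathrm{POC}\le3$. No smaller constant is valid, even for binary demands.*

*Proof.* Agrawal et al. (2012, proof of Proposition 1) construct binary instances with $\mathrm{POC}\ge3-\epsilon$ for every $\epsilon>0$. For the upper bound, we read a two-part scheme off the optimal solutions.

*The scheme.* Break all ties by fixed orderings. For each $\xi$, let $O(\xi)$ be an optimal set of facilities, and assign each client of positive demand to a nearest facility in it. For $j\in O(\xi)$, let $C_j$ be the set of its clients, and let $L_j=\sum_{i\in C_j}\xi_i\,d(i,j)$. If $C_j$ is nonempty, choose a client of largest demand in it as its *leader*. Let $D_j$ be the total demand of the other clients in $C_j$.

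Define $\phi(\xi)=\sum_{j\in O(\xi)}c_j$. Clients of zero demand get share 0. For $i\in C_j$, define
$$\chi_i(\xi)=\xi_i\,d(i,j)+\begin{cases}c_j&\text{if $i$ is the leader,}\\[2pt] \dfrac{\xi_i}{D_j}\,(c_j+2L_j)&\text{otherwise.}\end{cases}$$
The shares in $C_j$ sum to at most $2c_j+3L_j$. Hence
$$\phi(\xi)+\sum_i\chi_i(\xi)\le\sum_{j\in O(\xi)}(3c_j+3L_j)=3f(\xi).$$

*Inequality (1).* Fix $\theta$ and $\xi$, and open $O=O(\xi)$ at cost $\phi(\xi)$. Consider a client $i$ with $\theta_i>0$, and put $\eta=(\theta_i,\xi_{-i})$. We show that its demand $\theta_i$ can be served at additional cost at most $\chi_i(\eta)$.

Let $j$ be the facility serving $i$ in the optimal solution for $\eta$. From here on, $C_j$, $L_j$, and $D_j$ refer to that solution. If $i$ is the leader of $C_j$, open $j$ and connect $i$ to it. This costs at most $\chi_i(\eta)$.

Otherwise, let $B=C_j\setminus\{i\}$. The clients in $B$ have the same demands in $\xi$ and in $\eta$. The set $B$ contains the leader, so $O$ is nonempty. Since the leader's demand is at least $\theta_i$,
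$$\sum_{k\in B}\xi_k\ge D_j.$$
The set $O$ is optimal for $\xi$, so opening $j$ and moving the clients of $B$ to it cannot reduce the cost. This is the "add" move of local search (Korupolu et al. 2000), and it gives
$$\sum_{k\in B}\xi_k\,d(k,O)\le c_j+L_j.$$
By the triangle inequality,
$$D_j\,d(j,O)\le\sum_{k\in B}\xi_k\big[d(j,k)+d(k,O)\big]\le c_j+2L_j.$$
Connecting $i$ to $O$ therefore costs at most $\theta_i\,[d(i,j)+d(j,O)]\le\chi_i(\eta)$.

Summing over the clients proves (1). Theorem 1(a) now applies with $\rho=3$. □

The optimal solutions are used only in the analysis. By the inequalities in §2.1, any decision within a factor $c$ of optimal for the independent problem is within a factor $3c$ of optimal for the robust problem.

### 4.2. Stochastic Steiner Tree

Consider a finite connected undirected graph with edge lengths $\ell\ge0$ and shortest-path distance $d$. In *Steiner forest*, agent $i$ is a pair of vertices $\{s_i,s_i'\}$, and $f(T)$ is the least length of an edge set connecting every pair in $T$. *Rooted Steiner tree* is the case in which every $s_i'$ is the same root $r$.² In that case we identify agent $i$ with the terminal $s_i$. Both cost functions are monotone.

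A vertex set $U$ *separates* a pair, or is *crossed* by an edge, if it contains exactly one of the two endpoints. Given weights $y_U\ge0$, the *load* of an edge is the total weight of the sets it crosses. The next lemma is where marginal costs enter.

**Lemma 3.** *Suppose that no edge has load greater than its length, and that every set with $y_U>0$ separates exactly one pair of $T$. Then*
$$2\sum_Uy_U\le f(T)+\sum_{i\in T}\Delta_if(T).$$

*Proof.* Let $F$ be an optimal forest for $T$. Call an edge of $F$ *private to $i$* if it lies on the path of pair $i$ and on the path of no other pair of $T$. Deleting the edges private to $i$ leaves a solution for $T\setminus i$, so their total length is at most $\Delta_if(T)$.

Every $U$ with $y_U>0$ is crossed by $F$. If only one edge of $F$ crosses $U$, then the pairs using this edge are exactly those separated by $U$, so the edge is private. Thus, when private edges are counted twice, $F$ crosses $U$ at least twice. Multiply by $y_U$, sum over $U$, and bound each load by the edge length. □

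**Proposition 2.** *For two-stage rooted Steiner tree, $\mathrm{POC}\le e$. For every $\epsilon>0$, there is an instance with $\mathrm{POC}\ge4e/(2e-1)-\epsilon$.*

*Proof of the upper bound.* Take $\phi=f$ and the nearest-neighbor shares
$$\chi_i(T)=d\big(i,(T\setminus i)\cup\{r\}\big)\qquad(i\in T).$$
Inequality (2) holds because we can build an optimal tree for $S$ and then join each terminal of $A\setminus S$ to its nearest point of $S\cup\{r\}$.

Fix $T$ and put $\nu_i=\chi_i(T)/2$. For $0\le u<\nu_i$, the ball $\{v:d(i,v)\le u\}$ contains $i$, but it contains neither the root nor another terminal of $T$. Give each such ball a weight $y_U$ equal to the measure of the set of radii $u\in[0,\nu_i)$ that produce it. Then $2\sum_Uy_U=\sum_i\chi_i(T)$.

The load of an edge $vw$ is $\sum_i|z_i(v)-z_i(w)|$, where $z_i(v)=(\nu_i-d(i,v))^+$. Since $\nu_i+\nu_j\le d(i,j)$ for $i\ne j$, at most one $z_i$ is positive at any vertex. If $z_i(v)>0$ and $z_j(w)>0$ with $i\ne j$, the load is
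$$\nu_i+\nu_j-d(i,v)-d(j,w)\le\ell(vw).$$
Otherwise the sum has at most one nonzero term, and this is at most $\ell(vw)$ because $z_i$ is 1-Lipschitz.

Lemma 3 now gives (3) with $\alpha=\gamma=\delta=1$. Hence $\mathrm{POC}\le R(1,1,1)=e$. □

*Proof of the lower bound.* We add a second level to the construction of Agrawal et al. (2012), in which Steiner vertices are tailored to independent samples. Let $m\ge16$, $K=m^3$, and $q=1-(1-1/K)^K$. Arrange $mK$ terminals in an array with rows $B_1,\dots,B_m$ and columns $A_1,\dots,A_K$. Each terminal has marginal $1/K$. Call a set of terminals *scattered* if it meets every column at most once.

The graph has a root $r$ and the following vertices and edges.

- For each row $j$ there is a center $c_j$. It is joined to every terminal of $B_j$ by a *leg* of length 1, and to $r$ by an *exit of row $j$* of length 3.
- For each nonempty scattered set $S$ there is a hub $H_S$, joined to $r$ by an edge of length 2.
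- For each such $S$ and each row $j$ that meets it, there is a vertex $b_{S,j}$. It is joined to every terminal of $S\cap B_j$ by a *leg* of length 1, and to $H_S$ by an *exit of row $j$* of length 1.

The second-stage price of an edge is its length. The first-stage price of every edge is $q+m^{-1/2}$, which is less than 1. Let $f$ be the Steiner cost when nothing has been bought.

*Step 1: $f(A_k)\ge4m$ for every column.* Subdivide the edges at $r$ into unit edges, and let $a_j$ be the terminal of $A_k$ in row $j$. The vertices at distances 1, 2, and 3 from $a_j$ are as follows.

- Distance 1: $c_j$, and $b_{S,j}$ with $a_j\in S$.
- Distance 2: the other terminals of $B_j$; the hubs $H_S$ with $a_j\in S$; and the first interior point of the edge $c_jr$.
- Distance 3: $b_{S,j}$ with $a_j\notin S$; $b_{S,j'}$ with $j'\ne j$ and $a_j\in S$; the midpoints of the edges $H_Sr$ with $a_j\in S$; and the second interior point of $c_jr$.

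The root is at distance 4. Orient a Steiner tree for $A_k$ toward the root. For each $u\in\{0,1,2,3\}$, the path from $a_j$ contains an arc that leads from distance $u$ to distance $u+1$, measured from $a_j$. Assign four such arcs to $j$, one for each $u$.

Suppose an arc is assigned to two different rows $j$ and $j'$. Its tail is within distance 3 of both $a_j$ and $a_{j'}$, and no scattered set contains both terminals. By the list above, after possibly exchanging $j$ and $j'$, the tail is $b_{S,j'}$ with $a_j\in S$. This vertex is at distance exactly 3 from both terminals, so the head must be at distance 4 from both. But the head is either $H_S$, at distance 2 from $a_j$, or a terminal of $B_{j'}$, within distance 2 of $a_{j'}$. This is a contradiction, so the tree contains at least $4m$ unit edges.

*Step 2: the independent solution buys few edges.* A Steiner tree for $S$ contains a leg at every terminal of $S$ and an exit of every row that meets $S$. Under $\hat p$, the expected number of these requirements is $m(1+q)$. An edge bought in the first stage meets at most one possible requirement, and each requirement arises with probability at most $q$. Hence
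$$\mathbb E_{\hat p}[h(x,S)]\ge(q+m^{-1/2})|x|+m(1+q)-q|x|=m(1+q)+m^{-1/2}|x|.$$

Now suppose nothing is bought, and let $J(S)$ be the number of rows that meet $S$. A scattered set costs at most $|S|+J(S)+2$ through its hub. Any set costs at most $|S|+J(S)+2m$ through the centers. By (6), $S$ fails to be scattered with probability at most $1/(2m)$. Thus $\mathbb E_{\hat p}[h(\varnothing,S)]\le m(1+q)+3$, and so $|x_I|\le3\sqrt m$.

*Step 3: the ratio.* A uniformly random column has the required marginals, and no edge is longer than 3. Steps 1 and 2 therefore give $g(x_I)\ge4m-9\sqrt m$.

If instead we buy the $m$ edges $c_jr$, the second-stage cost is $|S|$. Its mean is $m$ under every distribution in $\mathcal P$. Hence $g(x_R)\le m(1+q+m^{-1/2})$, and
$$\mathrm{POC}\ge\frac{4-9m^{-1/2}}{1+q+m^{-1/2}}\longrightarrow\frac4{2-1/e}=\frac{4e}{2e-1}\qquad(m\to\infty).\qquad\square$$

### 4.3. Stochastic Steiner Forest

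The lower bound of Proposition 2 also applies to Steiner forest. For the upper bound we use timed moat growing.

A *schedule* $\tau$ gives each pair $i$ a time $\tau_i\ge0$. The pair is *alive* at times $u<\tau_i$. The *run* of $\tau$ maintains a partition of the vertices into *moats*, initially singletons, and weights $y_U$, initially zero. A moat is *active* if it contains an endpoint of a pair that is alive. The weights of active moats grow at unit rate.

When an edge between two moats has load equal to its length, we record the edge and merge the moats. The moats at time $u$ are those present after all merges at that time. The recorded edges form a forest, and no load ever exceeds the edge length. Put
$$Y(\tau)=\sum_Uy_U=\int_0^\infty(\text{number of active moats at time }u)\,du.$$
For a set $T$ of pairs, let $\tau^T_i=d(s_i,s_i')/2$ if $i\in T$, and let $\tau^T_i=0$ otherwise.

Part (ii) of the next lemma is the argument of Agrawal et al. (1995) and Goemans and Williamson (1995). Parts (i) and (iii) are essentially due to Könemann et al. (2005). We include proofs because we need arbitrary schedules.

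**Lemma 4.**

*(i) If $\tau\le\tau'$, then at every time each moat of the run of $\tau$ lies inside a moat of the run of $\tau'$.*

*(ii) If each pair $i\in T$ lies within one moat at time $\tau_i$ in the run of $\tau$, then $f(T)\le2Y(\tau)$.*

*(iii) The schedule $\tau^T$ satisfies the hypothesis of (ii), and $Y(\tau^T)\le f(T)$.*

*Proof.* (i) The load of an edge between different moats is the sum of the times that its endpoints have spent in active moats. As long as the containment holds, each of these times is at least as large in the second run. So when the first run records an edge, its endpoints share a moat in the second run at that time. Induction over the merges of the first run proves the claim.

(ii) Let $F$ be the union of the recorded paths joining the pairs of $T$. At any time, contracting the moats turns $F$ into a forest. An inactive moat separates no pair of $T$, so it cannot have degree 1 in this forest. The active moats therefore have average degree at most 2. Every edge of $F$ has load equal to its length, so integrating over time gives $\ell(F)\le2Y(\tau)$.

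(iii) Suppose pair $i\in T$ is still separated at time $\tau_i^T$. Then two active moats have crossed a shortest $s_i$–$s_i'$ path at all earlier times. The load on that path equals its length, so all of its vertices share a moat. This is a contradiction.

Next, let $Q$ be a tree of an optimal forest for $T$. Among the pairs it connects, choose a pair $i$ with the largest time $\tau^*=\tau_i^T$, and let $P$ be its path in $Q$. For $u<\tau^*$, let $k(u)\ge1$ be the number of moats containing an endpoint of a pair of $Q$ that is alive.

Count a crossing by an edge of $P$ as $1/2$, and a crossing by any other edge of $Q$ as 1. If $k(u)\ge2$, then $Q$ crosses each of these moats. A moat with count below 1 has count $1/2$ and separates pair $i$, so there are at most two such moats. The total count is therefore at least $k(u)-1$. This bound is trivial when $k(u)=1$. Hence
$$\int_0^{\tau^*}(k(u)-1)\,du\le\ell(Q)-\tfrac12\ell(P)\le\ell(Q)-\tau^*.$$
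So $\int_0^{\tau^*}k(u)\,du\le\ell(Q)$. Every active moat is counted for some tree $Q$, and summing over the trees gives $Y(\tau^T)\le f(T)$. □

**Proposition 3.** *For two-stage Steiner forest, $\mathrm{POC}\le4/(1+e^{-2})$.*

*Proof.* In the run of $\tau^T$, call a moat *lonely for* $i\in T$ at time $u$ if it separates pair $i$ and contains no endpoint of any other pair that is alive. Define $\phi=2f$ and
$$\chi_i(T)=2\int_0^\infty(\text{number of moats lonely for $i$ at time }u)\,du.$$

By Lemma 4(iii), a pair of $T$ can be separated only while it is alive. So a lonely moat is active, separates exactly one pair of $T$, and is lonely only for that pair. Give each set a weight equal to the time it spends as a lonely moat. These weights are at most the weights of the run, so Lemma 3 applies. It gives (3) with $(\alpha,\gamma,\delta)=(2,1,1)$.

It remains to prove (2). Fix $A$ and $S$. For $i\in A\setminus S$, let $\sigma_i$ be the first time at which pair $i$ lies within one moat in the run of $\tau^{S\cup i}$. Then $\sigma_i\le\tau_i^{S\cup i}$, and lowering the time of pair $i$ to $\sigma_i$ does not change that run through time $\sigma_i$.

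Let $\tau$ equal $\tau^S$ on $S$, equal $\sigma_i$ for each $i\in A\setminus S$, and vanish elsewhere. By Lemma 4(i), the moats of $\tau$ contain those of $\tau^S$ at all times. They also contain those of $\tau^{S\cup i}$ at all times $u\le\sigma_i$. Thus $\tau$ satisfies the hypothesis of Lemma 4(ii) for $S\cup A$, and
$$f(A)\le f(S\cup A)\le2Y(\tau).$$

Consider an active moat $U$ of the run of $\tau$ at time $u$. There are two cases.

- If $U$ contains an endpoint of a pair of $S$ that is alive, then it contains an active moat of the run of $\tau^S$.
- Otherwise $U$ contains an endpoint $v$ of some pair $i\in A\setminus S$ with $u<\sigma_i$. The moat of $v$ in the run of $\tau^{S\cup i}$ separates pair $i$ and lies inside $U$. It is therefore lonely for $i$.

The moats $U$ are disjoint, so no smaller moat is used twice. Integrating over time gives
$$2Y(\tau)\le2Y(\tau^S)+\sum_{i\in A\setminus S}\chi_i(S\cup i).$$
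Since $Y(\tau^S)\le f(S)$, inequality (2) follows. Theorem 1(b) gives $\mathrm{POC}\le R(2,1,1)=4/(1+e^{-2})$. □

Propositions 1–3 prove Corollary 2.

## 5. Conclusions

Cost shares need not be cross-monotonic to bound the price of correlations. It is enough that a fixed charge, together with the shares of agents who deviate one at a time, covers the cost of every scenario. This condition recovers the earlier bounds for cross-monotonic schemes and for submodular functions. It also settles metric uncapacitated facility location, where the worst-case POC is exactly 3.

We have not determined the exact constants for Steiner tree or Steiner forest. Lemma 2 shows that any further improvement of their upper bounds must use more than inequalities (1) and (3) with the parameters obtained here.

## Endnotes

1. All cost functions and shares are assumed to be measurable, and the minimizers in Definition 1 are assumed to exist.
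2. The root is needed for a bounded correlation gap. Without it, two terminals joined by a unit edge, each with marginal $\epsilon$, have gap $1/\epsilon$.

## References

Agrawal, A., P. Klein, R. Ravi. 1995. When trees collide: An approximation algorithm for the generalized Steiner problem on networks. *SIAM J. Comput.* **24**(3) 440–456.

Agrawal, S., Y. Ding, A. Saberi, Y. Ye. 2012. Price of correlations in stochastic optimization. *Oper. Res.* **60**(1) 150–162.

Calinescu, G., C. Chekuri, M. Pál, J. Vondrák. 2007. Maximizing a submodular set function subject to a matroid constraint. *Proc. IPCO*, 182–196.

Fleischer, L., J. Könemann, S. Leonardi, G. Schäfer. 2006. Simple cost sharing schemes for multicommodity rent-or-buy and stochastic Steiner tree. *Proc. STOC*.

Garg, N., A. Gupta, S. Leonardi, P. Sankowski. 2008. Stochastic analyses for online combinatorial optimization problems. *Proc. SODA*.

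Goemans, M. X., D. P. Williamson. 1995. A general approximation technique for constrained forest problems. *SIAM J. Comput.* **24**(2) 296–317.

Gupta, A., G. Kehne, R. Levin. 2023. Set covering with our eyes wide shut. arXiv:2304.02063.

Gupta, A., A. Kumar, M. Pál, T. Roughgarden. 2007. Approximation via cost sharing: Simpler and better approximation algorithms for network design. *J. ACM* **54**(3).

Gupta, A., M. Pál, R. Ravi, A. Sinha. 2004. Boosted sampling: Approximation algorithms for stochastic optimization. *Proc. STOC*, 417–426.

Hebbar, A., R. Kumar, R. Levin, J. Naor, D. Panigrahi. 2026. Online algorithms with a sample: Tight bounds and adversarial robustness. arXiv:2609.21889.

Immorlica, N., M. Mahdian, V. S. Mirrokni. 2008. Limitations of cross-monotonic cost-sharing schemes. *ACM Trans. Algorithms* **4**(2).

Kaplan, H., D. Naori, D. Raz. 2022. Almost tight bounds for online facility location in the random-order model. arXiv:2207.08783.

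Könemann, J., S. Leonardi, G. Schäfer. 2005. A group-strategyproof mechanism for Steiner forests. *Proc. SODA*, 612–619.

Könemann, J., S. Leonardi, G. Schäfer, S. H. M. van Zwam. 2008. A group-strategyproof cost sharing mechanism for the Steiner forest game. *SIAM J. Comput.* **37**(5) 1319–1341.

Korupolu, M. R., C. G. Plaxton, R. Rajaraman. 2000. Analysis of a local search heuristic for facility location problems. *J. Algorithms* **37**(1) 146–188.

Pál, M., É. Tardos. 2003. Group strategyproof mechanisms via primal-dual algorithms. *Proc. FOCS*, 584–593.

Peng, B., Z. G. Tang. 2026. Random-order online facility location beyond uniform opening costs. arXiv:2607.22496.

Roughgarden, T. 2015. Intrinsic robustness of the price of anarchy. *J. ACM* **62**(5).

Shmoys, D. B., K. Talwar. 2008. A constant approximation algorithm for the a priori traveling salesman problem. *Proc. IPCO*.
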